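\documentclass[leqno]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ic}{\operatorname{ic}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A note on independent cuts and independent sets in hereditary classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The maximum independent cut problem arises from Bramoull\'e's anti-coordination game. Cao and Yang proved it NP-hard by a reduction from maximum independent set that adds a large clique. We ask how much of this reduction survives inside a hereditary class of graphs. In every such class, a ratio of $\rho$ for independent cuts gives a ratio of $\rho(2+\ln\Delta)$ for independent sets, where $\Delta$ is the maximum degree. Unless P=NP, this loss is optimal up to a factor $O(\log\log\Delta)$, both for estimating optimal values and for finding solutions through queries to induced subgraphs. Indeed, for every large fixed $\Delta$ we construct a hereditary class of maximum degree at most $\Delta$ in which the value of a maximum independent cut can be estimated within $O(\log\log\Delta)$, while the independence number is NP-hard to estimate within $\Omega(\log\Delta)$. We also construct a hereditary class of 3-colorable graphs in which a maximum independent cut can be found in polynomial time, although maximum independent set is NP-hard.
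\end{abstract}

\section{Introduction}
In the anti-coordination game of Bramoull\'e (2007), every node of a graph $G=(V,E)$ chooses an action, $A$ or $B$, and uses it against all its neighbors. Answering $B$ with $A$ rather than $B$ gains $\pi_A>0$, and answering $A$ with $B$ rather than $A$ gains $\pi_B>0$. The pure Nash equilibria are the local minima of the frustration
\begin{equation*}\varphi=\pi_An_{BB}+\pi_Bn_{AA},\end{equation*}
where $n_{AA}$ and $n_{BB}$ count the edges whose ends both play $A$ and both play $B$.

In the polar case $\pi_A\gg\pi_B$, and in the absence of isolated nodes, a profile is an equilibrium exactly when its $B$ players form a maximal independent set $I$. Its frustration is then $\pi_B(|E|-\vol(I))$, where $\vol(I)$, the \emph{volume} of $I$, is the sum of the degrees of its nodes. The search for a least frustrated equilibrium is therefore the following problem.

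\noindent\rule{\textwidth}{0.4pt}
\begin{center}The maximum independent cut problem\end{center}

{\bf Input.} A graph $G$.

{\bf Output.} An independent set $I$ of $G$.

{\bf Objective.} Maximize $\vol(I)$.

\noindent\rule{\textwidth}{0.4pt}

Maximality can be left out, since extending $I$ never lowers its volume. We write $\ic(G)$ for the optimum and $\alpha(G)$ for the independence number. A \emph{$\rho$-approximation} is a polynomial time algorithm that returns a solution of value at least $OPT/\rho$. A \emph{$\rho$-estimation} need only return a number between $OPT/\rho$ and $OPT$. Gap reductions, the usual source of inapproximability, rule out both.

Cao and Yang (2012) named the problem and confirmed Bramoull\'e's conjecture that it is NP-hard. They join an instance of the maximum independent set problem to a large clique. This makes the degrees of the original nodes nearly equal, so that volume measures cardinality. They also prove APX-hardness for maximum degree four, and they propose the study of special classes of graphs, taking the complexity of maximum independent set as a guide.

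Their reduction says little about such classes, because the added clique usually takes the graph out of the class. Call a class \emph{hereditary} if it is closed under deleting nodes. Does the hardness of independent sets pass to independent cuts in every hereditary class? We show in the next section that inapproximability does, with a loss logarithmic in the maximum degree. Our main result is that, unless P=NP, almost all of this loss is necessary for estimation, and for approximation through queries to induced subgraphs. We then show that exact hardness need not pass at all. Thus weighting the nodes by their degrees can make the independent set problem easier on all graphs of a hereditary class at once.

Deligkas et al.\ (2023) classify the complexity of potential maximization in two-action network games according to the payoffs, with the network unrestricted. Degree weights appear in the extremal work of Dvo\v{r}\'ak, Ossona de Mendez and Wu (2020) and Steiner (2025), where they are compared with arbitrary weights. We know of no earlier hereditary class in which they are easier than unit weights. Our first example is built on the multilayered PCP of Dinur, Guruswami, Khot and Regev (2005), and our second on a reduction of Bonnet and Chang (2026). In both cases the new part is an algorithm for independent cuts that works on every induced subgraph.

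\section{The results}
\begin{theorem}\label{transfer}
Let $\rho\geq1$ be a constant or a nondecreasing function of the number of nodes. If the maximum independent cut problem has a $\rho$-approximation on a hereditary class, then the maximum independent set problem has a $\rho(2+\ln\Delta)$-approximation on that class, where $\Delta\geq1$ is the maximum degree of the input. The same holds for estimation.
\end{theorem}

\begin{proof}
We use the classical greedy deletion order (cf.\ Griggs, 1983). Let $G_0=G$, obtain $G_{j+1}$ from $G_j$ by deleting a node of maximum degree, and stop at the first edgeless graph $G_s$. Put
\begin{equation*}\beta=\max\Big\{|V(G_s)|,\ \max_{j<s}\frac{\ic(G_j)}{\Delta(G_j)}\Big\}.\end{equation*}
An independent set of volume $z$ in $G_j$ has at least $z/\Delta(G_j)$ nodes. Hence $\beta\leq\alpha(G)$. Running the given algorithm on every $G_j$ yields an independent set of size at least $\beta/\rho$, or a number between $\beta/\rho$ and $\beta$. It remains to show that $\alpha(G)\leq(2+\ln\Delta)\beta$.

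Fix a maximum independent set $I$. Let $n_d$ count the nodes of $I$ that have degree $d$ when they are deleted, and let $z_d=\sum_{e=1}^{d}e\,n_e$. All nodes contributing to $z_d$ belong to the first graph $G_j$ of maximum degree at most $d$, and their degrees there are at least their degrees at deletion. So $z_d\leq\ic(G_j)\leq\beta d$, and
\begin{equation*}
\sum_{d=1}^{\Delta}n_d=\sum_{d=1}^{\Delta}\frac{z_d-z_{d-1}}{d}
=\frac{z_\Delta}{\Delta}+\sum_{d=1}^{\Delta-1}\frac{z_d}{d(d+1)}\leq(1+\ln\Delta)\beta.
\end{equation*}
At most $\beta$ further nodes of $I$ lie in $G_s$.\qed
\end{proof}

For example, Bonnet (2026) proves that for every $\epsilon>0$, maximum independent set has no $n^{1/2-\epsilon}$-approximation on triangle-free graphs with $n$ nodes, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. No clique can be added in this class, but Theorem~\ref{transfer} applies.

\begin{corollary}
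Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the maximum independent cut problem has no $n^{1/2-\epsilon}$-approximation on triangle-free graphs, for any $\epsilon>0$.
\end{corollary}

We now show that there is little room to improve Theorem~\ref{transfer}. A \emph{projection system with $L$ layers} is a finite partially ordered set, whose elements we call \emph{cells}, with the following structure.
\begin{itemize}
\item Every cell lies in one of the layers $1,\ldots,L$. If $u<v$, then $u$ lies in an earlier layer than $v$.
\item Every interval $\{w:u\leq w\leq v\}$ is a chain.
\item Every cell $u$ has a finite label set $\Sigma_u$. For $u\leq v$ there is a map $\pi_{uv}:\Sigma_u\to\Sigma_v$. The map $\pi_{uu}$ is the identity, and $\pi_{vw}\circ\pi_{uv}=\pi_{uw}$.
\end{itemize}
A graph is \emph{represented} in the system if its nodes are some of the pairs $(u,\sigma)$ with $\sigma\in\Sigma_u$, and its edges are given as follows. For $u\leq v$, the nodes $(u,\sigma)$ and $(v,\tau)$ are adjacent exactly when $\pi_{uv}(\sigma)\neq\tau$. Nodes in incomparable cells are nonadjacent. This is a conflict graph in the manner of Feige et al.\ (1996). Note that the nodes of one cell form a clique.

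Let $\mathcal{G}(L,\Delta)$ be the class of graphs that have a representation with $L$ layers in which, for every cell $u$, the cells comparable with $u$ (including $u$) hold at most $\Delta$ nodes in total. This class is hereditary, and its degrees are at most $\Delta$.

\begin{theorem}\label{gap}
There are absolute constants $c,c'>0$ such that, for every sufficiently large fixed $\Delta$ and a suitable $L$, the following hold on $\mathcal{G}(L,\Delta)$.

(i) The maximum independent cut problem has a $(c'\log\log\Delta)$-estimation whose only input is the graph. If a representation is also given, it has a $(c'\log\log\Delta)$-approximation.

(ii) It is NP-hard to estimate $\alpha(G)$ within $c\log\Delta$, even if a representation is given.
\end{theorem}

The theorem follows from the next two lemmas by taking $L=\lfloor\log_C\Delta\rfloor$, where $C$ is the constant of Lemma~\ref{hard}.

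\begin{lemma}\label{easy}
Fix $L$ and $\Delta$, and let $K=\lceil\log_2(5L^3)\rceil$. On $\mathcal{G}(L,\Delta)$, the maximum independent cut problem has a $(2K+5)$-estimation. Given a representation, it has a $(2K+5)$-approximation.
\end{lemma}

\begin{proof}
All degrees and volumes are taken in the input graph $G$. Consider the linear program that maximizes $\sum_x\deg(x)p_x$ over $p\geq0$, subject to
\begin{align}
\sum_{x\in W}p_x&\leq1&&\text{for every clique }W,\label{clique}\\
\sum_{x\in W}\deg(x)p_x&\leq\max_{I\subseteq W\text{ independent}}\vol(I)&&\text{for connected }W,\ |W|\leq\Delta.\label{local}
\end{align}
It depends only on the graph and has polynomial size, and its optimum $LP$ is at least $\ic(G)$. From any representation we shall construct, in polynomial time, several independent sets whose largest volume $\Omega$ satisfies
\begin{equation}LP\leq(2K+5)\Omega.\label{goal}\end{equation}
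The best of these sets is the required approximation. Since $\Omega\leq\ic(G)$, the number $LP/(2K+5)$ is the required estimate.

Discard the cells that hold no node, and let $\mu(u)\geq1$ be the number of nodes in cell $u$. For nodes $x,y$, write $x\leq y$ if their cells satisfy this relation. Because intervals are chains, we have the following fact.
\begin{quote}
$(*)$ Two incomparable cells cannot have both a common lower bound and a common upper bound.
\end{quote}

(a) \emph{A single layer.} Let $\Lambda$ be the sum, over all cells, of the largest degree in the cell. Taking a node of largest degree from every cell of one layer gives an independent set. We include these $L$ sets, so that $\Lambda\leq L\Omega$.

(b) \emph{Quiet nodes.} Put $m(v)=\sum_{u\leq v}\mu(u)$. For a node $y$ in cell $v$, let $g(y)$ be the number of its neighbors $x\leq y$. Call $y$ \emph{quiet} if $m(v)\geq(L+1)g(y)$, and \emph{loud} otherwise. A cell is loud if it holds a loud node. Since $g(y)\leq\deg(y)$,
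\begin{equation}\sum_{v\text{ loud}}m(v)\leq(L+1)\Lambda.\label{loud}\end{equation}

Let $P(y)$ be the set of nodes $x\leq y$ whose label projects onto that of $y$. If $y$ is quiet, then $|P(y)|=m(v)-g(y)\geq Lg(y)$. Now fix a node $z$, and let $y$ range over its quiet neighbors with $y\leq z$. As projections compose, every $x\in P(y)$ is a neighbor of $z$ with $x\leq z$. A given $x$ belongs to at most $L$ of these sets $P(y)$: the cell of $y$ lies in the chain between the cells of $x$ and $z$, and $y$ is determined by its cell and $x$. Hence $L\sum_yg(y)\leq\sum_y|P(y)|\leq Lg(z)$, that is, $\sum_yg(y)\leq g(z)$.

Scan the quiet nodes from the last layer to the first, and add a node to a set $J$ whenever it has no neighbor in $J$. Every rejected node $y$ has a neighbor $z\in J$ with $y\leq z$. We include $J$ among our sets, and obtain
\begin{equation}\sum_{y\text{ quiet}}g(y)\leq2\sum_{z\in J}g(z)\leq2\Omega.\label{quiet}\end{equation}

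(c) \emph{Small components.} Let $s(u)\geq1$ be the number of cells $w\leq u$, and let $t(u)$ be the number of loud cells $v\geq u$. For $0\leq k<K$, put
\begin{equation*}S_k=\{u:2^k\leq s(u)<2^{k+1}\},\qquad T_k=\{u:2^k\leq t(u)<2^{k+1}\}.\end{equation*}
If two incomparable cells of $S_k$ were below $v\in S_k$, then $(*)$ would give $s(v)\geq2^{k+1}$. So every cell of $S_k$ lies above a unique minimal cell of $S_k$, and comparable cells lie above the same one. Consequently, each component of the subgraph induced by the nodes of $S_k$ has at most $\Delta$ nodes. The same argument, with the order reversed, applies to $T_k$.

For each of these $2K$ subgraphs we find an independent set of largest volume by exhaustive search in every component, and include it. By (\ref{local}), the nodes of these subgraphs together contribute at most $2K\Omega$ to the objective value of any feasible $p$.

(d) \emph{The remaining nodes.} Let $x$ be a node whose cell $u$ lies in no $S_k$ and no $T_k$. Then $s(u)\geq2^K$. If $x$ is loud, then $t(u)\geq1$, and so $t(u)\geq2^K$ as well. Let $q(x)$ count the quiet neighbors $z\geq x$ of $x$, and let $\ell(u)$ count the loud nodes in cells $v\geq u$. We have
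\begin{equation*}\deg(x)\leq q(x)+\ell(u)+g(x),\qquad g(x)\leq m(u).\end{equation*}
Summed over all nodes of $G$, the numbers $q(x)$ give $\sum_{z\text{ quiet}}g(z)$. By (\ref{clique}) and (\ref{quiet}), the remaining nodes therefore contribute at most
\begin{equation}4\Omega+\sum_{u:\,s(u)\geq2^K}\ell(u)+\sum_{u:\,t(u)\geq2^K}m(u).\label{rest}\end{equation}

Fix a cell $v$. By $(*)$, distinct cells $u\leq v$ of one layer have no common lower bound. So at most $L2^{-K}s(v)$ cells $u\leq v$ have $s(u)\geq2^K$. A loud cell $v$ holds at most $(\mu(v)-1)+1$ loud nodes, and other cells hold none. Thus
\begin{equation*}
\sum_{u:\,s(u)\geq2^K}\ell(u)\leq L2^{-K}\Big(\sum_v(\mu(v)-1)s(v)+\sum_{v\text{ loud}}s(v)\Big).
\end{equation*}
The first sum in parentheses equals $\sum_u\sum_{v\geq u}(\mu(v)-1)$. This is at most $\Lambda$, because a node of $u$ is adjacent to all but at most one node of each cell $v\geq u$. The second sum is at most $(L+1)\Lambda$, by (\ref{loud}) and $s(v)\leq m(v)$.

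Symmetrically, for a fixed cell $w$, at most $L2^{-K}t(w)$ cells $u\geq w$ have $t(u)\geq2^K$. Hence
\begin{equation*}
\sum_{u:\,t(u)\geq2^K}m(u)\leq L2^{-K}\sum_w\mu(w)t(w)=L2^{-K}\sum_{v\text{ loud}}m(v)\leq L2^{-K}(L+1)\Lambda.
\end{equation*}
The two sums in (\ref{rest}) thus add up to at most $L(2L+3)2^{-K}\Lambda\leq\Lambda/L\leq\Omega$. Together with (c), this proves (\ref{goal}).\qed
\end{proof}

For the hardness part we start from the following problem. Feige (1998) shows that it is NP-hard for some absolute constant $0<\eta<1$.

\noindent\rule{\textwidth}{0.4pt}
\begin{center}The gap 3SAT-5 problem\end{center}

{\bf Input.} A CNF formula in which every clause has three distinct variables and every variable occurs in five clauses.

{\bf Objective.} Distinguish satisfiable formulas from those in which every assignment falsifies at least an $\eta$ fraction of the clauses.

\noindent\rule{\textwidth}{0.4pt}

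We also use standard expanders. For some constant $d$ and every $n$, one can construct in polynomial time a $d$-regular multigraph on $n$ nodes whose averaging operator has norm at most $1/2$ on functions of mean zero (add loops to the expanders in Dinur, 2007, and take a fixed power). The layers below are those of Dinur et al.\ (2005), and the norm inequality and its tensorization follow the method of Dinur and Steurer (2014). We give the details because the degree may grow only by a constant factor per layer.

\begin{lemma}\label{hard}
There are absolute constants $C,C'>1$ such that the following holds for every fixed $L\geq2$. A gap 3SAT-5 formula can be turned in polynomial time into a represented graph $G\in\mathcal{G}(L,C^L)$ and an integer $M$, with $\alpha(G)=LM$ in the satisfiable case and $\alpha(G)\leq C'M$ in the other case.
\end{lemma}

\begin{proof}
Let the formula have $n$ clauses, and add unused variables until there are $n$ variables. Extend the clause--variable incidence graph to a 5-regular bipartite multigraph, and add the bipartite double of an expander. The resulting multigraph $R$ is $D$-regular, where $D=d+5$. Its averaging operator $P$, from functions of clauses to functions of variables, preserves means. On functions of mean zero it has norm at most $\theta=(5+d/2)/D<1$.

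A label of a variable $b$ is a truth value. A label of a clause $a$ is an assignment to the neighbors of $a$ in $R$ that satisfies $a$. Along an edge $ab$ of $R$, the label $\sigma$ projects to $\sigma(b)$.

The cells of layer $i$ are the $M=n^{L-1}$ tuples
\begin{equation*}(b_1,\ldots,b_{i-1},a_i,\ldots,a_{L-1})\end{equation*}
of $i-1$ variables followed by $L-i$ clauses. For $u$ in layer $i$ and $v$ in layer $j\geq i$, put $u\leq v$ if $u_kv_k$ is an edge of $R$ for $i\leq k<j$, and $u_k=v_k$ for all other $k$. Labels and projections are defined coordinatewise. The interval from $u$ to $v$ has just one cell in each layer $k\in[i,j]$, namely $(v_1,\ldots,v_{k-1},u_k,\ldots,u_{L-1})$, and these cells form a chain. So we have a projection system. Let $G$ be the graph on all its pairs $(u,\sigma)$. The cells comparable with a given cell hold at most $LD^L2^{DL}\leq C^L$ nodes, where $C=2^{D+1}D$.

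A satisfying assignment labels all cells consistently, which gives $\alpha(G)=LM$. From now on, suppose that every assignment falsifies at least an $\eta$ fraction of the clauses.

For a nonnegative function $f$ of a clause and one of its labels, define
\begin{equation*}
(Tf)(a)=\sum_\sigma f(a,\sigma),\qquad (Qf)(b,\tau)=\E_{a\mid b}\sum_{\sigma:\,\sigma(b)=\tau}f(a,\sigma),
\end{equation*}
where $a$ is the other end of a random edge at $b$. Norms are Euclidean, with averages over clauses and variables and sums over labels. We claim that
\begin{equation}\|Qf\|\leq\lambda\|Tf\|\label{norm}\end{equation}
for an absolute constant $\lambda<1$. Put $F=Tf$ and assume $\|F\|=1$. Let $\bar F$ be the mean of $F$, let $\varepsilon=\|F-\bar F\|$, and write $h_\tau(b)=(Qf)(b,\tau)$. Since $h_0+h_1=PF$,
\begin{equation*}
\|Qf\|^2=\|PF\|^2-2\E[h_0h_1]\leq1-(1-\theta^2)\varepsilon^2-2\big(\E\min(h_0,h_1)\big)^2.
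\end{equation*}
This suffices if $\varepsilon\geq\eta/4$. Otherwise $\bar F=\sqrt{1-\varepsilon^2}\geq1/2$. Give each variable $b$ a value $\tau$ that maximizes $h_\tau(b)$, and let $U$ be the set of falsified clauses. Every label of a clause in $U$ disagrees with this assignment along at least one of the $D$ edges at that clause. Hence
\begin{equation*}\E\min(h_0,h_1)\geq\frac{\E[F\mathbf{1}_U]}{D}\geq\frac{\eta\bar F-\varepsilon}{D}\geq\frac{\eta}{4D},\end{equation*}
and (\ref{norm}) follows in this case too.

For a nonnegative function $f$ of $k$ clauses and their labels, it follows that
\begin{equation}\|Q^{\otimes k}f\|\leq\lambda^k\|T^{\otimes k}f\|.\label{tensor}\end{equation}
To see this, replace $Q$ by $T$ in one coordinate at a time. Once the other operators have been applied and their output coordinates fixed, what is left is a nonnegative function of one clause and its label. We apply (\ref{norm}) to it, square, and sum or average over the fixed coordinates.

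Now let $I$ be an independent set of $G$. Choose $L-1$ edges $a_kb_k$ of $R$ independently and uniformly. They determine a chain of $L$ cells, whose $i$th cell is uniform in layer $i$. Let $Y_i$ indicate that $I$ meets this cell, and put $\delta_i=\E Y_i$. Then $|I|=M\sum_i\delta_i$.

Take $i<j$ and condition on the edges $\omega$ with index outside $[i,j)$. Let $f$ and $f'$ be the indicators of $I$ on the cells of layers $i$ and $j$ that agree with $\omega$, with the labels in coordinates outside $[i,j)$ summed out. Both are 0--1 valued, with at most one nonzero entry per cell. Since $I$ is independent, its labels are consistent whenever $Y_i=Y_j=1$. By (\ref{tensor}),
\begin{equation*}
\E[Y_iY_j\mid\omega]\leq\langle Q^{\otimes(j-i)}f,f'\rangle\leq\lambda^{j-i}\sqrt{\E[Y_i\mid\omega]\,\E[Y_j\mid\omega]}.
\end{equation*}
The Cauchy--Schwarz inequality gives $\E[Y_iY_j]\leq\lambda^{j-i}\sqrt{\delta_i\delta_j}$. Therefore
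\begin{equation*}
\Big(\sum_i\delta_i\Big)^2\leq\E\Big(\sum_iY_i\Big)^2\leq\sum_{i,j}\lambda^{|i-j|}\,\frac{\delta_i+\delta_j}{2}\leq\frac{1+\lambda}{1-\lambda}\sum_i\delta_i,
\end{equation*}
and we may take $C'=(1+\lambda)/(1-\lambda)$.\qed
\end{proof}

\begin{corollary}\label{optimal}
Unless P=NP, the factor $2+\ln\Delta$ in the estimation version of Theorem~\ref{transfer} cannot be replaced by a function $h(\Delta)=o(\log\Delta/\log\log\Delta)$. Nor can a polynomial time algorithm guarantee an independent set of size $\alpha(G)/(\rho h(\Delta))$, for all $G$ and $\rho$, by querying an oracle that returns $\rho$-approximate independent cuts of induced subgraphs of $G$.
\end{corollary}

\begin{proof}
Take $\rho=c'\log\log\Delta$, with $\Delta$ so large that $\rho h(\Delta')<c\log\Delta$ for all $\Delta'\leq\Delta$. The first statement is then immediate from Theorem~\ref{gap}. For the second, a representation of $G$ restricts to every induced subgraph, so part (i) answers all queries in polynomial time. By part (ii), P=NP.\qed
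\end{proof}

Theorem~\ref{gap} leaves open the possibility that an exact algorithm for independent cuts always gives an exact algorithm for independent sets. Unless P=NP, this fails as well.

\begin{theorem}\label{exact}
There is a hereditary class of 3-colorable graphs on which the maximum independent set problem is NP-hard, while a maximum independent cut can be found in polynomial time from the graph alone.
\end{theorem}

Bonnet and Chang (2026) reduce MAX-CUT to maximum independent set by means of rows that cross a sequence of complete bipartite columns. We stretch one side of each column into long paths and pad the other side. The two sides are then balanced in cardinality, but not in volume.

\begin{proof}
Take integers $r,T\geq1$ and let $\ell=10r+1$. A \emph{frame} with $r$ rows and $T$ columns is the following graph. Column $t$ has two \emph{sides}, $X_t$ and $Y_t$. The side $X_t$ is an independent set, made of nodes $x_{1,t},\ldots,x_{r,t}$ and any number of \emph{padding} nodes. The side $Y_t$ consists of disjoint paths $Y_{1,t},\ldots,Y_{r,t}$, each with $2\ell+1$ nodes. All edges between $X_t$ and $Y_t$ are present, and we call them \emph{join edges}. For $0\leq t\leq T$ there is a set $C_t=\{c_{1,t},\ldots,c_{r,t}\}$ of \emph{links}. The link $c_{i,t-1}$ is adjacent to $x_{i,t}$ and to the first node of $Y_{i,t}$. The link $c_{i,t}$ is adjacent to $x_{i,t}$ and to the last node of $Y_{i,t}$. We picture $C_0$, column 1, $C_1$, column 2, and so on, from left to right.

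Our class consists of all induced subgraphs of frames. Deleting one side of every column leaves a disjoint union of paths. Since $\bigcup_tX_t$ is independent, frames are 3-colorable.

\emph{Independent sets.} Let $F$ be an instance of MAX-CUT on the nodes $1,\ldots,T$. Use two rows for each edge $pq$ with $p<q$. In either row $i$, keep the links $c_{i,p},\ldots,c_{i,q-1}$, and keep $x_{i,t}$ and $Y_{i,t}$ for $p<t<q$. Also keep two \emph{ends}. In the first row these are $x_{i,p}$ and the first node of $Y_{i,q}$. In the second row they are the last node of $Y_{i,p}$ and $x_{i,q}$. If $k_t$ rows have $p<t<q$, give $X_t$ exactly $\ell k_t$ padding nodes.

An independent set uses at most one side of each column. Choose a side in each column and delete the other. A row of $pq$ becomes a path with $2(q-p)-1+2\ell y+e$ nodes, where $y$ counts the columns strictly between $p$ and $q$ in which the $Y$ side was chosen, and $e$ counts the surviving ends. Its independence number is $q-p+\ell y$, plus one if $e=2$. Exactly one row of $pq$ has $e=2$ if the choices in columns $p$ and $q$ differ, and neither does otherwise. Column $t$ contributes $\ell k_t$ under either choice, through its padding or through the terms $\ell y$. So the independence number of our graph is the size of a maximum cut of $F$, plus $2\sum_{pq\in E(F)}(q-p)+\ell\sum_tk_t$. This proves NP-hardness.

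\emph{Independent cuts.} Let $G$ be any graph in the class, with $n$ nodes. We fix an embedding in a frame for the analysis only, and now write $X_t,Y_t,C_t$ for the parts that are present. Give each node the weight $w(v)=\deg_G(v)$, and keep these weights when nodes are deleted. Let $\alpha_w(W)$ be the largest weight of an independent subset of $W$.

(a) \emph{Finding sides.} A link has degree at most four, and any other node lies on at most two edges that are not join edges. So a node $v$ of degree at least seven lies in a side $S$ whose opposite side has at least five nodes. Moreover,
\begin{equation*}S=\{u:|N(u)\cap N(v)|\geq5\}.\end{equation*}
Indeed, the nodes of $S$ satisfy this condition and links do not. For any other node $u$, no common neighbor is attached to both $u$ and $v$ by join edges, so there are at most four common neighbors. Thus, in any graph of the class, we can compute all sides that contain a node of degree at least seven. We call them \emph{visible}. Let $S^*$ be the set of nodes adjacent to every node of $S$. It contains the opposite side, and equals it if $|S|\geq2$.

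(b) \emph{Pruning.} For each visible side $S$ that is independent, test whether $w(S)>\alpha_w(N(S))$. This takes polynomial time, since $N(S)$ induces a union of paths. If the test succeeds, no optimal set $I$ meets $S^*$. Otherwise $I$ would miss $S$, and $(I\setminus N(S))\cup S$ would be heavier. Delete all such sets $S^*$, and call the result $G'$.

Suppose that in $G$ we have $a=|X_t|\geq3$ and $Y_t$ contains a whole path $Y_{i,t}$. Then $b=|Y_t|\geq7$, so $X_t$ is visible. Let $J\subseteq N(X_t)$ be independent, and put $j=|Y_t\setminus J|\geq\ell$. The nodes of $J\cap Y_t$ lie on $a(b-j)$ join edges, at most $2j$ path edges, and at most $2r$ edges to links. The links in $J$ weigh at most $8r$. Hence
\begin{equation*}w(J)\leq a(b-j)+2j+10r\leq ab-\ell+10r<ab\leq w(X_t),\end{equation*}
and $Y_t$ is deleted. So in every column of $G'$, either $|X_t|\leq2$ or $Y_t$ contains no whole path.

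(c) \emph{Branching.} With each visible side $S$ of $G'$ we associate a \emph{menu} of node sets. If $|S|\geq3$, the menu is $\{S,S^*\}$. If $|S|\leq2$, it consists of the sets $(S\setminus J)\cup N(J)$ for all independent $J\subseteq S$. Every independent set avoids some member of each menu. If both sides of a column are visible, then both have at least five nodes and their menus coincide. So each column has at most one menu, with at most four members.

List the distinct menus in any order as $\mathcal{M}_1,\ldots,\mathcal{M}_k$. Let $\mathcal{F}_j$ be the family of all components of all graphs $G'-(D_1\cup\cdots\cup D_j)$ with $D_i\in\mathcal{M}_i$. We can compute $\mathcal{F}_{j+1}$ from $\mathcal{F}_j$, and for $W\in\mathcal{F}_j$ with $j<k$,
\begin{equation}\alpha_w(W)=\max_{D\in\mathcal{M}_{j+1}}\ \sum_{W'\text{ a component of }W-D}\alpha_w(W').\label{dp}\end{equation}
It remains to show that these families have polynomial size and that the members of $\mathcal{F}_k$ are easy.

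(d) \emph{Counting components.} In the menu of column $t$, every member but at most one separates $C_{t-1}$ from $C_t$. If $|S|\geq3$, then both sides have at least three nodes, so $Y_t$ has no whole path and deleting $X_t$ separates. If $|S|\leq2$, every nonempty $J$ leaves only isolated nodes in the column. Call the remaining member the \emph{default}.

Fix a node $v$ and a choice $D_1,\ldots,D_j$. Consider the nearest columns strictly to the left and to the right of $v$ in which a non-default member was chosen, if they exist. The component of $v$ does not extend beyond these columns. A member of the menu of column $t$ lies within that column and $C_{t-1}\cup C_t$. So the component is determined by $v$, these two non-default members, and the choice in the column of $v$, if any. Hence $|\mathcal{F}_j|\leq4n(3n+1)^2$.

(e) \emph{The last family.} Delete a member of every menu. A column that still has nodes on both sides had no visible side in $G'$, and so it has at most 12 nodes. Removing these columns leaves disjoint paths, each with neighbors in at most two consecutive removed columns. So every member of $\mathcal{F}_k$ has treewidth at most 25. A heaviest independent set in it can be found by computing a tree decomposition (Bodlaender, 1996) and applying the usual dynamic program. Then (\ref{dp}) gives a heaviest independent set of $G'$, which is a maximum independent cut of $G$.\qed
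\end{proof}

\section{Concluding remarks}
Inside a hereditary class, independent cuts inherit the inapproximability of independent sets up to a factor $O(\log\Delta)$. Unless P=NP, a loss of $\Omega(\log\Delta/\log\log\Delta)$ is unavoidable in the two senses of Corollary~\ref{optimal}. In terms of the polar game, Theorem~\ref{exact} gives networks on which a least frustrated equilibrium can be computed efficiently, even after any set of players has left, although an equilibrium with the most $B$ players is NP-hard to find. Our algorithms assume that the input belongs to the class in question; we have not studied how to recognize these classes.

Three questions remain. (i) Can the factor $\log\log\Delta$ between the two bounds be removed? (ii) Is there a class as in Theorem~\ref{gap} in which a good cut, and not only its value, can be computed without a representation? (iii) Can maximum independent set be APX-hard on a hereditary class in which maximum independent cuts are computable exactly in polynomial time?

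\end{document}
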